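# The Complexity of Pure Nash Equilibria in the Binary-Preference Capacitated Selfish Replication Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary-preference capacitated selfish replication (CSR) game, each node of an undirected network stores one resource and pays its distance to every other resource that it wants. A pure-strategy Nash equilibrium (NE) always exists, but the complexity of finding one has remained open. We prove that this problem is PLS-complete, even when the network is unweighted and every player wants every resource. In this result the number of resources is part of the input. For networks with edge lengths, we also locate the exact threshold in the number of resources: an NE can be found in polynomial time for up to three resources, and the problem is PLS-complete for every fixed number from four on. Finally, with edge lengths and four resources, there are initial allocations from which every sequence of improving moves needs exponentially many steps to reach an NE.

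## I. Introduction

Web caches and peer-to-peer systems keep copies of resources close to the users who request them. When the caches have different owners, each owner decides what to store in view of what is available nearby, and the allocation becomes the outcome of a game. Such games were studied without capacities in [1], and with capacities on special networks in [2], [3]. Their equilibria are credible predictions only if they can be found in reasonable time.

CSR games on general networks were studied by Gopalakrishnan *et al.* [4]. They showed that with an undirected network and binary preferences an NE always exists, and that finding one belongs to the class PLS of polynomial local search problems [5]. They gave a polynomial-time algorithm for two resources, and left the complexity open for three or more. For unweighted networks in which every player wants every resource, Etesami and Başar [6] obtained polynomial bounds when there are fewer than five resources, or when the minimum degree is at least the number of resources. In [7], which is our starting point, they singled out efficient convergence to an equilibrium as the main challenge. They also gave a quasi-polynomial algorithm that reaches an allocation whose social cost is within a constant factor of that of any NE.

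Etesami [8] later expressed the equilibria as local optima of certain weighted Max-$k$-Cut instances. This does not give hardness, because the weights are of a special, lexicographic form. Scheder and Tantow [9] proved that lexicographic Max-4-SAT is PLS-complete, whereas lexicographic Max-Cut is easy.

In this paper we settle the question. Our main result (Theorem 4) is that finding an NE is PLS-complete in exactly the model of [7], whose input is just an unweighted graph and the number of resources. For networks with edge lengths, we show that three resources are easy (Theorem 2) and four are hard (Theorem 3).

Several ingredients come from earlier work. The algorithm for three resources uses the description of frozen vertices in 3-colorings due to Cereceda, van den Heuvel and Johnson [10]. Our four-color gates and connecting chains follow Bonsma and Cereceda [11], who built on the constraint logic of Hearn and Demaine [12]. Evaluating circuits by constraints of decreasing priority goes back to Krentel [13], and low-priority circuits were used to enforce a pivot rule in [14]. The main new difficulty is the unweighted case. Long edges cannot simply be subdivided, since every new node is a player whose resource disturbs the others.

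The rest of the paper has the following structure. Section II states the model and the known results that we use. Section III treats three resources. Section IV introduces a hard coloring problem, which is reduced to the game with four resources in Section V and to the unweighted game in Section VI. Section VII concludes.

**Notations**: We write $[n]=\{1,\dots,n\}$, and $\oplus$ denotes addition modulo 2. The shortest-path distance in a network $\mathcal G$ is $d(i,j)$, and the diameter is $D$. "Exponential" means $2^{s^{\Omega(1)}}$, where $s$ is the size of the instance.

## II. Problem Formulation and Existing Results

### A. CSR Game Model

The players are the nodes of a connected undirected network $\mathcal G=([n],\mathcal E)$ with positive integer edge lengths. There is a set $O$ of $k$ resources, and player $i$ wants a nonempty subset $O_i\subseteq O$. An allocation $P$ specifies one resource $P_i\in O$ for each player. Define the *value* of a resource $o$ at $i$ by
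$$\delta_i(o)=\min\{d(i,j): j\ne i,\ P_j=o\},$$
with $\delta_i(o)=D+1$ if no other player holds $o$. The cost of player $i$ is
$$C_i(P)=\sum_{o\in O_i\setminus\{P_i\}}\delta_i(o).$$
Since $\delta_i$ does not depend on $P_i$, an allocation is an NE if and only if, for every $i$,
$$P_i\in O_i\quad\text{and}\quad \delta_i(P_i)\ge\delta_i(o)\ \text{ for all }o\in O_i. \tag{1}$$
The game is *unweighted* if all lengths equal 1, and *uniform* if $O_i=O$ for all $i$. The model of [7] is the unweighted uniform game.

**Remark 1.** Membership in PLS [4] can be seen as follows. Consider allocations with $P_i\in O_i$ for all $i$, and let $\rho(i,j)$ be the number of distinct distances in $\mathcal G$ that exceed $d(i,j)$. Take the sum of $n^{\rho(i,j)}$ over the pairs with $P_i=P_j$. An improving move removes a pair at some distance and adds at most $n-1$ pairs, all at larger distances. Hence the sum decreases.

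### B. Local Max-Cut

Given a graph with nonnegative integer edge weights, a cut is *locally optimal* if no flip, that is, no move of one vertex to the other side, increases its weight.

**Theorem 1** ([15], [16]). *Finding a locally optimal cut is PLS-complete. There are instances and initial cuts from which every sequence of improving flips to a local optimum is exponentially long. It is PSPACE-hard to find a local optimum that is reachable from a given cut by improving flips.*

## III. A Polynomial-Time Algorithm for Three Resources

Adding unwanted resources if necessary, let $O=\mathbb Z_3$. Introduce fictitious nodes $a_0,a_1,a_2$, where $a_o$ holds $o$. We maintain a set $F$ of pairs of nodes such that the two nodes of each pair hold different resources. A pair of $F$ is oriented from $u$ to $v$ when $P_v=P_u+1$. A node is *frozen* if it can reach a directed cycle and can be reached from one.

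***Algorithm 1:*** Start from any allocation with $P_i\in O_i$ for all $i$. Let $F$ consist of the three pairs of fictitious nodes and all pairs $\{i,a_o\}$ with $o\notin O_i$. Examine the pairs $\{u,v\}$ of players in nondecreasing order of distance, and apply the first rule that fits.

1. If $P_u\ne P_v$, add the pair to $F$.
2. Suppose that one of the two nodes, say $u$, cannot reach a directed cycle. If $u$ can reach $v$, exchange their names. Add 1 to the resource of every node reachable from $u$, including $u$, and add the pair to $F$.
3. If one of the two nodes cannot be reached from a directed cycle, do the same with all arcs reversed, subtracting 1 instead.
4. Otherwise both nodes are frozen, and the pair is skipped.

**Theorem 2.** *For $k\le3$, arbitrary edge lengths and arbitrary binary preferences, Algorithm 1 finds an NE in $\mathcal O(n^4)$ arithmetic operations.*

*Proof.* In rule 2, the shifted set contains no directed cycle and no frozen node. After the possible exchange of names, it contains $u$ but not $v$. Every pair of $F$ across its boundary points into it, so the difference of resources along such a pair changes from 1 to 2. Thus all pairs of $F$, including the new one, hold different resources. Rule 3 is symmetric.

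Every frozen node has a frozen in-neighbor and a frozen out-neighbor, and these hold the other two resources. Since frozen nodes are not shifted, they stay frozen and keep their resources. The fictitious nodes are frozen from the start, so $P_i\in O_i$ throughout.

Consider a player $u$ at termination. If no other player holds $P_u$, then (1) holds for $u$. Otherwise let $v$ be the nearest such player. The pair $\{u,v\}$ was skipped, so at that time $u$ had frozen $F$-neighbors holding the other two resources. Each of them is either fictitious, in which case $u$ does not want its resource, or a player within distance $d(u,v)$ of $u$. This gives (1). Each of the $\mathcal O(n^2)$ pairs takes $\mathcal O(n^2)$ operations. ∎

## IV. A Guided Coloring Problem

Both of our hardness results start from the following problem.

**Definition 1.** An instance of *guided coloring* consists of:

- a directed acyclic graph $H$ on a set $V$, with arcs from *parents* to *children*, both of which are called *neighbors*;
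- for each $v\in V$, a list $L(v)\subset[4]$ of two or three colors, and an *idle* color $\iota(v)\in L(v)$ that is in the list of no parent of $v$;
- a linear order on $V$, called the *guide order* and unrelated to the arcs;
- for each $v$, a Boolean circuit that computes a *target* $\tau_v\in L(v)$ from the colors of those nodes that precede $v$ in the guide order and have two-element lists.

A coloring $\sigma$, with $\sigma_v\in L(v)$, is *proper* if neighbors have different colors. It is *settled* if it is proper and, for every $v$, the target $\tau_v$ is the color of $v$ or of a neighbor of $v$. The task is to find a settled coloring.

A *signal* is a pair $(p,b)$ with $b\in L(p)$. It is *true* when $p$ does not have color $b$. A *buffer* on $(p,b)$ is a new child $u$ of $p$ with list $\{b,b'\}$ and idle color $b'\notin L(p)$. Its *type* is $(b,b')$, and its output signal is $(u,b')$. A buffer of type $(b,b')$ can be followed by one of type $(b',b'')$ for any $b''\notin\{b,b'\}$. From type 12 we reach 23 and 24, then 31, 34, 41 and 43, then 13, 14, 32 and 42, and finally 21. By symmetry,
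$$\text{a chain of at most five buffers leads from any signal to a buffer of any type.}\tag{2}$$
This is the step that needs a fourth color.

**Lemma 1.** *Given a Max-Cut instance and a cut $y^0$ that is not locally optimal, one can construct in polynomial time an instance of guided coloring with the following properties.*

*(a) Every coloring encodes a cut, and a settled coloring encodes a locally optimal cut.*

*(b) The first node $\omega$ in the guide order has two colors, and its target is its non-idle color.*

*(c) One can compute a proper coloring $\sigma^0$ with $\omega$ non-idle for which the following holds. Take any sequence of single-node recolorings from $\sigma^0$ to a settled coloring, passing only through proper colorings with $\omega$ non-idle. Then the final cut is reachable from $y^0$ by improving flips, using at most as many flips as the sequence has steps.*

*Proof.* **A directed graph on the hypercube.** Let $f(y)$ be the weight of the cut $y\in\{0,1\}^r$, and choose $p$ so that $f(y)+1<2^p$ for all $y$. We use a Gray code counter: for $\gamma\in\{0,1\}^p$, let $\kappa(\gamma)$ be the integer whose $i$th most significant binary digit is $\gamma_1\oplus\dots\oplus\gamma_i$. Increasing $\kappa$ by one flips a single bit $\gamma_i$, and sets it to $1\oplus\gamma_1\oplus\dots\oplus\gamma_{i-1}$.

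Consider states $z=(\gamma,y)\in\{0,1\}^{\ell}$, where $\ell=p+r$. If $y$ is not locally optimal, let $j$ be the least index whose flip increases $f$. We give $z$ an outgoing arc in two cases:

- if $y_j\not\equiv\kappa\pmod 2$ and $\kappa\le f(y)+1$, the arc flips $y_j$;
- if $y_j\equiv\kappa\pmod 2$ and $\kappa\le f(y)$, the arc increases $\kappa$ by one.

There are no other arcs. The head of an arc of the first kind satisfies $\kappa\le f(y)$, and the head of an arc of the second kind falls under the first case. Hence an endpoint of an arc that has no outgoing arc has a locally optimal $y$.

Out-degrees are at most one and $\kappa+f(y)$ increases along arcs, so each weak component is a tree with one sink. The state $z^0=(0,y^0)$ has an outgoing arc, and the path from $z^0$ to its sink changes $y$ only by improving flips. Finally, an arc that flips $z_i$ sets it to a value $\theta_i(z_1,\dots,z_{i-1})$ that depends only on earlier bits. For the counter this was noted above, and for the bits of $y$ the value is $\kappa\bmod2$.

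**The graph $H$.** Whether $z$ is joined by an arc, in either direction, to the state obtained by flipping $z_i$ does not depend on $z_i$. Compute this predicate from the literals $z_l,\neg z_l$ with $l\ne i$, using AND and OR gates of fan-in two. Let $E_i$ be the conjunction of this circuit with all the gates $z_l\vee\neg z_l$, $l\neq i$. Use disjoint gates for different $i$, and combine $E_1,\dots,E_\ell$ by a tree of OR gates.

The graph $H$ has the following nodes.

- For each $i$ there is an input node $z_i$ with list $\{1,2\}$ and idle color 2. Its two signals represent the two literals.
- An AND gate has list $\{1,2\}$, idle color 2, and two parents that are buffers of type $(3,1)$.
- An OR gate has list $\{1,2,3\}$, idle color 3, and two parents that are buffers of types $(4,1)$ and $(4,2)$.

The output signal of a gate $u$ is $(u,\iota(u))$. Every connection in the circuit is realized by its own chain of buffers, using (2). The node $\omega$ is a buffer on the output of the whole circuit. From now on, all non-input nodes are called gates, and a gate is *active* if it is not idle.

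The lists of a parent and a child share exactly one color. That color is non-idle for the child, and it is idle for the parent whenever the parent is a gate. Properness therefore says precisely that:

- an active buffer has a true input signal;
- an active AND gate has two active parents;
- an OR gate of color 1 or 2 has its first or second parent active, respectively.

In particular, in a proper coloring every active gate evaluates to true on $z$. Conversely, suppose that $z$ has an outgoing arc, which flips $z_i$. Activate the true gates of $E_i$ and the path from $E_i$ to the parent of $\omega$, choosing an active parent at each OR gate, and leave the rest idle. Call this coloring of the gates other than $\omega$ by the name $\pi(z)$. It is proper together with $z$ and either color of $\omega$, and all neighbors of $z_i$ are idle in it.

**The targets.** The guide order is $\omega,z_1,\dots,z_\ell$, followed by the other gates. The target of $\omega$ is its non-idle color, which gives (b). The target of $z_i$ is $\theta_i$ if $\omega$ is active, and $z^0_i$ otherwise. The other gates have targets $\pi(z)$ if $z$ has an outgoing arc and either $\omega$ is active or $z=z^0$. Otherwise their targets are their idle colors.

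**Proof of (a).** Let $\sigma$ be settled. We claim that $\omega$ is active and $z$ has no outgoing arc. This suffices, because then some $E_i$ is true, so $z$ is an endpoint of an arc and $y$ is locally optimal.

Suppose that the claim fails. Let $\sigma^*$ be obtained from $\sigma$ by giving every gate other than $\omega$ its target. Then $\sigma^*$ is proper. We show that $\sigma=\sigma^*$.

First take the gates $u\ne\omega$ with non-idle targets, in topological order. No child of $u$ has $\tau_u$ in its list. A parent that has $\tau_u$ in its list is an input or, as $\sigma^*$ is proper, a gate with a non-idle target. In both cases it has its $\sigma^*$-color, which differs from $\tau_u$. Hence $\sigma_u=\tau_u$. Next take the gates with idle targets, in reverse topological order. No parent can have the target color, and all children have their $\sigma^*$-colors. Again $\sigma_u=\tau_u$.

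Three cases remain, and each contradicts the fact that $\sigma$ is settled.

- If $\omega$ is idle and $z\ne z^0$, all gates are idle. An input with $z_i\neq z_i^0$ then has no neighbor of its target color.
- If $\omega$ is idle and $z=z^0$, the parent of $\omega$ is active, so it does not have the target color of $\omega$.
- If $\omega$ is active and the arc out of $z$ flips $z_i$, then $z_i\neq\theta_i$, while all neighbors of $z_i$ are idle.

**Proof of (c).** Let $\sigma^0$ consist of $z^0$, $\pi(z^0)$ and an active $\omega$. Consider a step that recolors an input. The gates do not change, and the output of some $E_i$ is active. For each $l\ne i$, the gate $z_l\vee\neg z_l$ of $E_i$ is then active, and its color determines $z_l$. So the recolored input is $z_i$, and the step follows an arc in one direction or the other. Thus $z$ walks in the tree containing $z^0$. By the claim above, the walk ends at the sink of this tree, which proves (c). ∎

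We next describe how targets will be evaluated inside a game. A *switch* is a node $g$ with two colors $\mathrm{on}(g)$ and $\mathrm{off}(g)$, and a set of parents whose lists do not contain $\mathrm{off}(g)$. It is *correct* if it is on exactly when no parent has the color $\mathrm{on}(g)$.

**Lemma 2.** *For each node $v$ of a guided coloring instance, one can construct in polynomial time an acyclic network of new switches, the* controller *of $v$, with the following properties. Its only outside parents are nodes of $V$ that precede $v$ in the guide order. For each $c\in L(v)$ it contains a childless switch $s(v,c)$, called a* guide*, whose on-color is $c$ and whose off-color lies in $[4]\setminus L(v)$. If all its switches are correct, then $s(v,c)$ is on exactly when $c\neq\tau_v$.*

*Proof.* A buffer of type $(b,b')$ is a switch with on-color $b$, and when correct it copies its signal. The two signals of a switch are negations of each other. A switch with on-color 1 and off-color 2, whose parents are buffers of type $(3,1)$, computes their conjunction. A switch without parents provides constants. By (2), any Boolean circuit can be realized in this way, with an output buffer of any prescribed type. ∎

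## V. PLS-Completeness for Four Resources

**Theorem 3.** *For every fixed $k\ge4$, finding an NE of the uniform CSR game with edge lengths is PLS-complete, even if the lengths are polynomially bounded. For the same class of games:*

*(i) there are initial allocations from which every sequence of improving moves to an NE is exponentially long;*

*(ii) it is PSPACE-hard to find an NE that is reachable from a given allocation by improving moves.*

*Proof.* Take the instance of Lemma 1. The players are the nodes of $V$, the switches in the controllers of all $v\ne\omega$, and $k$ *anchors* $a_1,\dots,a_k$. We list pairs of players in the following order.

1. All pairs of anchors.
2. The pairs $\{u,a_c\}$, for every non-anchor $u$ and every $c\in[k]$ outside its list.
3. The arcs of $H$, sorted by their heads in topological order.
4. The pair $\{\omega,a_{\iota(\omega)}\}$.
5. One block for each $v\ne\omega$, in guide order. The block goes through the switches $g$ of the controller of $v$ in topological order, listing the pairs of $g$ with its parents and then the pair $\{g,a_{\mathrm{off}(g)}\}$. It ends with the pairs of $v$ with its guides.

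If there are $R$ listed pairs, the $r$th one receives length $R+r$, and every unlisted pair receives length $2R+1$. These lengths satisfy the triangle inequality, so they are the distances.

Let $P$ be an NE. We apply (1) repeatedly.

*The anchors hold distinct resources.* For each anchor, some resource is held by none of the other $k-1$ anchors, and its value exceeds all lengths in group 1. We rename the resources so that $a_c$ holds $c$.

*Every other player holds a color from its list.* The values of these colors exceed all lengths in group 2, and the values of the other resources do not. Let $\sigma$ be the resulting coloring of $V$.

*The coloring is proper.* If $v$ had the color of one of its parents, it would gain by moving to $\iota(v)$. Indeed, no parent holds $\iota(v)$, and the pairs of $v$ with its children come later.

*Every switch $g$ is correct.* The value of $\mathrm{off}(g)$ equals the length of $\{g,a_{\mathrm{off}(g)}\}$. The value of $\mathrm{on}(g)$ is smaller than this if a parent holds it, and larger otherwise.

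*The coloring is settled.* Suppose that neither $v$ nor any neighbor holds $\tau_v$. For $v\ne\omega$, Lemma 2 shows that a guide of $v$ holds $\sigma_v$ and no guide of $v$ holds $\tau_v$. The switches that have $v$ as a parent belong to later blocks. Hence $\delta_v(\tau_v)>\delta_v(\sigma_v)$, a contradiction. For $v=\omega$, the pair in group 4 gives the same contradiction.

Lemma 1(a), Theorem 1 and Remark 1 now give PLS-completeness.

For (i) and (ii), start with $c$ at each anchor $a_c$, with $\sigma^0$ on $V$, and with any listed colors on the switches. No pair in groups 1–4 then holds equal resources. An improving move increases $\delta_i(P_i)$ for the player who moves, so it cannot create such a pair. Consequently the anchors never move, the coloring of $V$ stays proper, and $\omega$ stays non-idle. The claims follow from Lemma 1(c) and Theorem 1. ∎

## VI. PLS-Completeness on Unweighted Networks

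We now reduce guided coloring to the unweighted uniform game. We make no attempt to control the players on long paths. Instead, we build $q^3$ copies of the instance, each with its own resources, and let them share paths with only $q^2\cdot\mathrm{poly}$ nodes in total. Here and below, $\mathrm{poly}$ denotes a bound that is polynomial in the size of the coloring instance and independent of $q$.

The shared paths can disturb only a few copies directly. However, the copies are close to each other and may take each other's resources. To contain this, we give each copy *alarm* resources, which are more attractive than those of other copies. Using an alarm resource resets the copy, so alarms cannot persist in an undisturbed copy at equilibrium.

### A. Construction

**Kinds and switches.** Let $m$ be an integer, to be fixed shortly, and put $\nu=3m+1$. The *kinds* of resources are $0,1,2,3,4$ and, for each $v\in V$ and $j\in[3]$, a set $J_{v,j}$ of $m$ *filler* kinds and a set $A_{v,j}$ of $2\nu$ *alarm* kinds. All these kinds are distinct. Let
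$$K(v)=L(v)\cup\bigcup_{j\in[3]}(J_{v,j}\cup A_{v,j}).$$

For each $a\in A_{v,j}$ there is a switch, the *flag* of $a$, with on-color $a$, off-color 0 and parent $v$. One more switch $\alpha$ has on-color 0, off-color 1, and all flags as parents. Define the modified target
$$\tau'_v=\begin{cases}\tau_v&\text{if $\alpha$ is on},\\ \iota(v)&\text{if $\alpha$ is off}.\end{cases}$$
For every $v\in V$, build a controller for $\tau'_v$ as in Lemma 2. It reads $\alpha$ through the signal $(\alpha,1)$, and each earlier node that it needs through one fixed signal. A switch other than a flag that has $v$ as a parent is a *reader* of $v$. The off-colors of the flags, readers and guides of $v$ all lie outside $K(v)$.

Give the flags depth 0. Every other switch has depth one more than the largest depth of its parents, or 1 if it has none. A node $v\in V$ has depth one more than the largest depth of its guides. The guide order makes this well defined. The largest depth $h$ does not depend on $m$, since $m$ affects only the number of flags. Set
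$$m=2h+2,\qquad \Lambda_u=150m+2\,\mathrm{depth}(u),$$
so that $150m\le\Lambda_u\le151m-2$.

**Sites.** Let $q\ge2$, and index the *copies* by $t=(t_1,t_2,t_3)\in[q]^3$. The network consists of disjoint connected subgraphs called *sites*, some of whose nodes are *hubs*. There are three shapes.

- A *flat site* has one node for each $t$, a central hub adjacent to all these nodes, and hubs $(i,s)$ for $i\in[3]$, $s\in[q]$. Hub $(i,s)$ is adjacent to the nodes with $t_i=s$. There is a flat site $Z_c$ for each kind $c$, and a flat site $S_g$ for each switch $g$.
- For $v\in V$, the site $S_v$ has hubs $(i,s)$ and one *spider* for each $t$. A spider consists of a node called its *body* and three paths of $m$ nodes attached to it, called its *legs*. The far end of leg $i$ is adjacent to hub $(i,t_i)$. Position $(j,x)$ is the node on leg $j$ at distance $x$ from the body. The body has position $(j,0)$ for every $j$.
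- A *star* has a central hub and leaves. There is one star $Z_*$, and a star $B_{v,i,s}$ for each $v\in V$, $i\in[3]$, $s\in[q]$. The numbers of leaves are fixed below.

Every site has diameter at most $6m+6\le9m$. The sites $Z_c$ and $Z_*$ are *anchor sites*, and their non-hub nodes are *anchors*.

**Wires.** A *wire* is a path with new interior nodes that joins hubs of two different sites. We list the wires together with the resulting distances between non-hub nodes.

*Anchor sites.* The central hubs of any two anchor sites are joined by a wire of length $100m$. Thus any two anchors are within distance $100m+2$.

*Switch sites.* The site $S_g$ is wired as follows.

| To | Wires | Distance from node $t$ of $S_g$ |
|---|---|---|
| $Z_{\mathrm{on}(g)}$ | hub $(i,s)$ to hub $(i,s')$ for all $i$ and $s\ne s'$, length $\Lambda_g-4$ | $\Lambda_g$ to anchor $t$, and $\Lambda_g-2$ to the others |
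| $Z_{\mathrm{off}(g)}$ | the same pattern, length $\Lambda_g-5$ | $\Lambda_g-1$ to anchor $t$, and $\Lambda_g-3$ to the others |
| $Z_*$ | central hubs, length $\Lambda_g-4$ | $\Lambda_g-2$ |
| every other $Z_c$ | central hubs, length $120m$ | $120m+2$ |
| $S_{g'}$, for each child $g'$ of $g$ | central hubs, length $\Lambda_g-2$ | $\Lambda_g$ |

The first two rows use the fact that node $t$ of a flat site is at distance 1 from hub $(i,s)$ if $t_i=s$, and at distance 3 otherwise.

*Spider sites.* To join $S_v$ to a flat site with *profile* $(\lambda_1,\lambda_2,\lambda_3)$ means to wire every hub $(i,s)$ of $S_v$ to the central hub of the flat site, with length $\lambda_i-m-2$. From position $(j,x)$, the nearest hub of the form $(i,\cdot)$ is at distance $m+1-x$ if $i=j$, and $m+1+x$ otherwise. The resulting distance is therefore
$$\min\Big\{\lambda_j-x,\ \min_{i\ne j}\lambda_i+x\Big\}.$$
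Writing $\Lambda=\Lambda_v$, we use the following profiles.

| To | Profile | Distance from a spider node $x$ steps from the body |
|---|---|---|
| $Z_c$ for $c\in L(v)$, and the readers of $v$ | all $\Lambda$ | $\Lambda-x$ |
| the guides of $v$ | all $\Lambda-1$ | $\Lambda-1-x$ |
| $Z_c$ for $c\in J_{v,j}$ | $\lambda_j=\Lambda+1$, the others $\Lambda-1$ | $\Lambda+1-x$ on leg $j$ if $x\ge1$, and $\Lambda-1-x$ elsewhere |
| $Z_a$ and the flag of $a$, for $a\in A_{v,j}$ | $\lambda_j=\Lambda$, the others $\Lambda-2m$ | $\Lambda-2m+x$ on leg $j$, and $\Lambda-2m-x$ elsewhere |

In addition, $S_v$ is joined to every remaining anchor site, and to $S_u$ for every neighbor $u$ of $v$ in $H$, by one wire of length $120m$ between arbitrary hubs. The resulting distances are at most $138m$.

*Stars.* The central hub of $B_{v,i,s}$ is wired as follows.

| To | Wires | Distance from a leaf |
|---|---|---|
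| $Z_c$ for $c\in K(v)$ | to all hubs $(i,s')$ with $s'\ne s$, length $120m$ | $120m+4$ to anchors with $t_i=s$, and $120m+2$ to the others |
| $Z_*$ | to the central hub, length $120m+1$ | $120m+3$ |
| every other $Z_c$ | to the central hub, length $120m$ | $120m+2$ |
| $S_v$ | to all hubs $(i,s')$ with $s'\ne s$, length $\Lambda_v-3m-3$ | see (3) |

The distance from a leaf of $B_{v,i,s}$ to position $(j,x)$ of spider $t$ in $S_v$ is
$$\le\Lambda_v-2m-1+x\ \text{ if }t_i\ne s,\qquad\qquad \ge\Lambda_v+1-x\ \text{ if }t_i=s.\tag{3}$$
For the first bound, go through the body to hub $(i,t_i)$. For the second, a path within $S_v$ to a hub $(i,s')$ with $s'\ne t_i$ must pass through the body of another spider. Its length is therefore at least $(m+1-x)+2(m+1)$.

We have computed all distances along paths that use one wire. This is justified because all stated distances are below $200m$, while a path through two wires has length at least $200m$. For the same reason, sites that are not joined by a wire are at least $200m$ apart.

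**Sizes.** Call the hubs and the interior nodes of wires *auxiliary*, and let $N$ be their number. Apart from the $3q|V|$ stars $B_{v,i,s}$, there are $\mathrm{poly}$ sites, and any two of them are joined by at most $3q^2$ wires. Each $B_{v,i,s}$ has at most $q\cdot\mathrm{poly}$ wires. Hence
$$N\le q^2\cdot\mathrm{poly},\tag{4}$$
whatever the numbers of leaves. Give $B_{v,i,s}$ exactly $|K(v)|q^2+2N+1$ leaves. Give $Z_*$ exactly $2N+1+N'$ leaves, where $N'$ is the number of nodes that are neither anchors nor auxiliary. Finally, let the number $k$ of resources equal the number of anchors. This defines an unweighted uniform game of size polynomial in $q$ and in the size of the coloring instance.

### B. Analysis of the Equilibria

Fix any NE. A resource is *good* if it is held by exactly one anchor and by no auxiliary node. Otherwise it is *bad*. A good resource held by anchor $t$ of $Z_c$ is named $(c,t)$. A good resource held by an anchor of $Z_*$ is a *pool* resource. At a non-anchor, the value of a good resource is at most the distance to its anchor.

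**Lemma 3.** *The following statements hold.*

*(a) At most $2N$ resources are bad, and at most $2N$ anchors hold bad resources.*

*(b) Within a site other than an anchor site, the non-hub nodes hold distinct resources.*

*(c) A good resource $(c,t)$ is held in $B_{v,i,s}$ if and only if $c\in K(v)$ and $t_i=s$.*

*(d) Node $t$ of $S_g$ holds a bad resource, a pool resource, a resource of kind $\mathrm{on}(g)$, or $(\mathrm{off}(g),t)$.*

*Proof.* (a) If the $k$ anchors hold distinct resources, they hold all of them. Otherwise, some anchor has value at most $100m+2$ for its own resource. By (1), every resource is then held within that distance of this anchor, and hence by an anchor or an auxiliary node. In either case, every resource without an anchor is held by an auxiliary node. Since there are exactly $k$ anchors, the resources with several anchors are no more numerous than those with none. So at most $2N$ resources are bad. The number of anchors holding bad resources equals the number of bad resources.

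By the choice of $Z_*$, it follows that some pool resource is held only by its anchor. Call it the *free* resource.

(b) At these nodes the free resource has value at least $120m$, which exceeds the diameter of a site.

(c) Call a good resource $(c,t)$ *assigned* to $B_{v,i,s}$ if $c\in K(v)$ and $t_i=s$. At a leaf, the free resource has value $120m+3$, and every unassigned $(c,t)$ has value at most $120m+2$. This gives one direction. If an assigned resource were absent from the star, its value at every leaf would be $120m+4$. All leaves would then hold distinct resources that are assigned or bad. There are too many leaves for this.

(d) The free resource has value $\Lambda_g-2$, and every resource not listed has value at most $\Lambda_g-3$. ∎

The *own* resources of spider $t$ in $S_v$ are the good resources $(c,t)$ with $c\in K(v)$. The own resources of node $t$ of $S_g$ are the good resources $(c,t)$ with $c\in\{\mathrm{on}(g),\mathrm{off}(g)\}$. A spider node or switch node is *stray* if it does not hold an own resource.

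A copy $t$ is *intact* if all anchors with index $t$ hold good resources. It is *clean* if it is intact, none of its spider or switch nodes is stray, and no stray node holds a resource $(c,t)$.

**Lemma 4.** *At most $q^2\cdot\mathrm{poly}$ copies fail to be clean.*

*Proof.* Call a spider or a switch node *spoiled* if its copy is not intact or it holds a bad resource. By Lemma 3(a) and (b), each site contains at most $4N$ spoiled spiders or switch nodes.

We first bound the number $X$ of stray spider nodes. Let $W\le4N|V|$ be the number of spoiled spiders, and let $Y$ be the number of unspoiled spiders that contain a stray node. Take one of the latter, say spider $t$ in $S_v$, with a stray node in position $(j,x)$.

The resource of this node has value at most $\Lambda_v-2m-1+x$. Indeed, if it is a pool resource or its kind is outside $K(v)$, its anchor is within distance $138m$. Otherwise it is $(c,t')$ with $c\in K(v)$ and $t'_i\ne t_i$ for some $i$. It is then held in $B_{v,i,t'_i}$ by Lemma 3(c), and (3) applies.

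Now consider the $2\nu$ resources $(a,t)$ with $a\in A_{v,j}$. By Lemma 3(c) and (d), the holders of $(a,t)$ outside the spiders are its anchor, nodes in the site of its flag, and leaves of the stars $B_{v,i,t_i}$. All of these are at distance at least $\Lambda_v-2m+x$ from our stray node. By (1), each of the $2\nu$ resources must therefore be held by another spider node. At most $\nu-1$ of them are held in the same spider, so at least $\nu+1$ are held by stray spider nodes.

Different spiders have different alarm resources, and each spider has $\nu$ nodes. Therefore
$$(\nu+1)Y\le X\le\nu(Y+W).$$
It follows that $Y\le\nu W$ and $X\le\nu(\nu+1)W$.

Next, let node $t$ of $S_g$ be unspoiled, and suppose that no stray spider node holds $(\mathrm{off}(g),t)$. By Lemma 3(d), this resource is not held by another node of $S_g$, nor in the site of a parent switch. It is not held in a spider site $S_v$ wired to $S_g$, because $\mathrm{off}(g)\notin K(v)$. The sites of the children of $g$ are at distance $\Lambda_g$. Hence
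$$(\mathrm{off}(g),t)\text{ has value exactly }\Lambda_g-1\text{ at node $t$ of }S_g.\tag{5}$$
Good resources other than the two own ones have value at most $\Lambda_g-2$, so this node is not stray. Thus each switch site contains at most $4N+X$ stray nodes.

In total, there are at most $N\cdot\mathrm{poly}$ stray nodes. Each belongs to one copy and holds a resource of at most one copy. At most $2N$ copies are not intact. The lemma follows from (4). ∎

**Lemma 5.** *Every clean copy determines a settled coloring.*

*Proof.* Fix a clean copy $t$, and write $c$ for $(c,t)$. This resource is held only by its anchor, by leaves of the stars $B_{v,i,t_i}$ with $c\in K(v)$, and by spider and switch nodes of copy $t$ for which it is an own resource. All spiders and switches below belong to copy $t$.

*Step 1: each spider holds exactly one non-filler resource.* Suppose that the spider of $v$ does not hold some $c\in J_{v,j}$. By (3), the value of $c$ in position $(j,x)$ is $\Lambda_v+1-x$ for all $x\ge1$. Every own resource outside $J_{v,j}$ has value at most $\Lambda_v-x$ there. So the $m$ nodes of leg $j$ hold distinct resources from $J_{v,j}\setminus\{c\}$, which is impossible.

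Hence all $3m$ fillers are held, and exactly one node remains. We call it the *token* of $v$, and denote its resource by $\sigma_v$. This is a color in $L(v)$ or an alarm. The token may lie anywhere in the spider.

*Step 2: all switches are correct, except that a guide of $v$ may be wrongly off when the token of $v$ is not the body.* Here a parent $v\in V$ is regarded as having color $\sigma_v$. By (5), $\mathrm{off}(g)$ has value $\Lambda_g-1$ at $g$.

Suppose that a parent $u$ holds $\mathrm{on}(g)$. If $g$ is not a flag, the holder is within distance $\Lambda_u\le\Lambda_g-2$. If $g$ is a flag, it is within distance $\Lambda_u-m\le150m-2=\Lambda_g-2$. So $g$ is off.

Suppose that no parent holds $\mathrm{on}(g)$. A holder at distance less than $\Lambda_g$ can then only be the token of a node $v$ of which $g$ is a guide. If that token is the body, its distance is $\Lambda_v-1>\Lambda_g$. Apart from the stated exception, $\mathrm{on}(g)$ thus has value $\Lambda_g$, and $g$ is on.

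Guides have no children, so the exception affects no other switch. In particular, $\alpha$ is off exactly when some $\sigma_v$ is an alarm.

*Step 3: for every $v$, the target $\tau'_v$ equals $\sigma_v$ or $\sigma_u$ for a neighbor $u$.* Suppose not. The guide $s(v,\tau'_v)$ is off by Step 2, and no other guide of $v$ can hold $\tau'_v$. The anchor of $\tau'_v$ is at distance $\Lambda_v$ from the body of $v$, and all other holders are at least as far away. So $\tau'_v$ has value $\Lambda_v$ at the body.

At the body, fillers have value at most $\Lambda_v-1$ and alarms have value at most $\Lambda_v-2m$. By (1), the body is therefore the token, and $\sigma_v\in L(v)\setminus\{\tau'_v\}$. By Step 2, the guide $s(v,\sigma_v)$ is then on. Thus $\sigma_v$ has value at most $\Lambda_v-1$ at the body, contradicting (1).

*Step 4: no token holds an alarm.* Otherwise $\alpha$ is off, and $\tau'_v=\iota(v)$ for all $v$. Take the nodes of $H$ in reverse topological order. No parent of $v$ can hold $\iota(v)$, and by induction every child $u$ holds $\iota(u)\notin L(v)$. Step 3 gives $\sigma_v=\iota(v)$. So no token holds an alarm, a contradiction. Hence $\sigma$ is a coloring, and $\tau'_v=\tau_v$ for all $v$.

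*Step 5: $\sigma$ is proper.* Suppose that $\sigma_u=\sigma_v$ for neighbors $u$ and $v$, and let the token of $v$ be in position $(j,x)$. Its resource has value at most $138m$. By Step 4, an alarm in $A_{v,j}$ has value $\Lambda_v-2m+x\ge148m$ there. This contradicts (1).

Steps 3–5 show that $\sigma$ is settled. ∎

We can now state our main result.

**Theorem 4.** *Given an unweighted connected graph and a number $k\le n$ of resources, finding an NE of the uniform CSR game is PLS-complete.*

*Proof.* Membership follows from Remark 1. For hardness, apply the construction to the instance of Lemma 1. Choose $q$ larger than the polynomial factor in Lemma 4. The game has polynomial size, and in every NE at least one of the $q^3$ copies is clean. Such a copy can be identified from the NE in polynomial time. Lemmas 5 and 1(a) turn it into a locally optimal cut, and Theorem 1 completes the proof. ∎

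The $\epsilon$-best response algorithm of [7] lets a player move when it can multiply the distance to the nearest other holder of its resource by at least $\epsilon$. It takes quasi-polynomial time for each fixed $\epsilon>1$. Theorem 4 limits how far this can be improved as $\epsilon\to1$.

**Corollary 1.** *Unless every problem in PLS is solvable in polynomial time, no algorithm that is polynomial in $n$ and $1/(\epsilon-1)$ finds, for every unweighted uniform game and every $\epsilon>1$, an allocation in which no player can multiply $\delta_i(P_i)$ by $\epsilon$ or more.*

*Proof.* All values are integers between 1 and $n$. For $\epsilon=1+1/n$, such an allocation is therefore an NE. ∎

**Remark 2.** For fixed $k$, the unweighted uniform game can be solved in polynomial time, which is why $k$ grows in Theorem 4. Assume $n>k$, and let only players with $\delta_i(P_i)\le3k$ move. The sum of $n^{3k-d(i,j)}$ over pairs with $P_i=P_j$ and $d(i,j)\le3k$ decreases, so the process stops after $n^{\mathcal O(k)}$ moves. We then argue as in the price of anarchy bound of [7]. Two nodes within distance $k$ of any player $i$ share a resource, and they cannot improve. Hence every resource is held within distance $3k$ of $i$, and the allocation is an NE.

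## VII. Conclusion

We have shown that finding a pure Nash equilibrium of the binary-preference CSR game is PLS-complete, even for unweighted networks and uniform preferences, when the number of resources is part of the input. With edge lengths, the problem passes from polynomial time to PLS-completeness exactly between three and four resources.

Two questions remain. Our unconditional lower bound on improving sequences uses edge lengths, and we have not proved it for unweighted networks. It is also open whether, for every fixed $\epsilon>1$, the allocations of Corollary 1 can be found in polynomial rather than quasi-polynomial time.
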